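# Dropout Rates in Bilevel Training: Sharp Smoothness and the Cost of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel training with dropout requires a choice of dropout rates. This paper determines how smoothly the dropout bilevel model of Yu, Li and Huang depends on that choice. We consider bounded parameters and rates bounded away from 0 and 1, and we seek bounds independent of the dimension. We prove that a loss with $k\ge3$ bounded derivatives gives a dropout objective with Hölder–Zygmund smoothness $2k/3$ in the rates, and we construct examples that attain this exponent. We then consider a strongly convex lower level with Lipschitz Hessian and an upper level with Lipschitz gradient. The worst-case smoothness of the lower-level solution is exactly $4/3$. That of the hypergradient is exactly $1/2$, or $2/3$ if validation uses weight scaling instead of masks. Thus the dimension-free smoothness of the model in its upper-level variable cannot be extended to the rates. Finally, tuning a fixed number $\ell$ of rates to accuracy $\epsilon$ takes $\Theta(\epsilon^{-\ell})$ training runs of accuracy $\epsilon/4$ with masked validation, and $\Theta(\epsilon^{-3\ell/4})$ with weight scaling. For Gaussian masks with the same mean and variance, $O(\epsilon^{-\ell/2})$ runs suffice.

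## 1 Introduction

Many learning tasks have two levels. In data cleaning, network weights $w$ minimize a training loss $G(\lambda,w)$, and example weights $\lambda$ are chosen to reduce a validation loss $F$. In meta-learning, $\lambda$ is a shared representation and $w$ collects the task-specific parameters. To reduce overfitting in these tasks, Yu et al. (2024) proposed the model

$$\min_\lambda\ \Phi(\lambda,p):=\mathbb E\,F\big(M(\lambda,w(\lambda,p))\big)\quad\text{s.t.}\quad w(\lambda,p)=\arg\min_w\ \mathbb E\,G\big(M(\lambda,w)\big),\tag{1}$$

where $M$ is a diagonal matrix of independent Bernoulli masks with keep probabilities $p$. We call the entries of $p$ the rates.

Their analysis rests on the fact that dropout preserves smoothness in $\lambda$. For fixed $p$, the map $w(\cdot,p)$ has a Lipschitz Jacobian, and the hypergradient $\nabla_\lambda\Phi$ is Lipschitz. Their experiments show that the choice of $p$ matters, and compare rates by a sweep. A natural improvement would be to prove the same smoothness in $p$. The rates could then be treated as upper-level variables, or at least be searched on a coarse grid.

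In fixed dimension, the expectation of a masked loss is a polynomial in $p$. The question is what remains true as the dimension grows. We say that a quantity has smoothness $\alpha$ in the rates if its finite differences of some fixed order and step $h$ are $O(h^\alpha)$, uniformly in the dimension. We find the optimal $\alpha$ for bounded parameters and rates in a compact subinterval of $(0,1)$.

Our contributions are as follows.

- We prove that $k\ge3$ bounded derivatives of a loss give smoothness $2k/3$ in the rates. Two derivatives give smoothness 1. Both exponents are attained, with no logarithmic gap (Theorems 1 and 3).
- We find the optimal exponents for the lower-level solution and the hypergradient (Theorems 2 and 3). The examples satisfy the assumptions of Yu et al., and their condition number can be arbitrarily close to 1.
- We determine, up to constants, the number of approximate training runs needed to tune $\ell$ rates. A sweep is optimal, even among randomized methods that can also evaluate all derivatives of $F$ and $G$ (Theorem 4). Gaussian masks are polynomially cheaper to tune in the worst case (Proposition 1).

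The table gives the results when $\nabla F$, $\nabla G$ and $\nabla^2G$ are Lipschitz and $G$ is strongly convex in $w$.

| | Bernoulli masks (sharp) | Gaussian masks |
|---|---|---|
| Smoothness of the lower-level solution | $4/3$ | at least 2 |
| Smoothness of the hypergradient, model (1) | $1/2$ | at least 1 |
| Smoothness of the hypergradient, weight scaling | $2/3$ | at least 1 |
| Runs to tune $\ell$ rates, model (1) | $\Theta(\epsilon^{-\ell})$ | $O(\epsilon^{-\ell/2})$ |
| Runs to tune $\ell$ rates, weight scaling | $\Theta(\epsilon^{-3\ell/4})$ | $O(\epsilon^{-\ell/2})$ |

### 1.1 Related work

Smoothness of the bilevel objective in $\lambda$ was established by Ghadimi & Wang (2018) and extended to (1) by Yu et al. (2024). Methods that learn dropout rates include those of Gal et al. (2017), MacKay et al. (2019) and Boluki et al. (2020). Rules for choosing the rate in particular statistical models appear in Blanchet et al. (2020) and Mori & Mignacco (2025). Gaussian substitutes for dropout were proposed by Wang & Manning (2013) and Srivastava et al. (2014). We know of no earlier sharp, dimension-free smoothness or tuning bounds for the rates in (1).

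The closest technical work concerns differentiation through binary variables. The score identity (Williams, 1992) bounds the $k$th derivative with respect to a common rate by $O(N^{k/2})$ for a bounded function of $N$ masks. We obtain the optimal order $N^{k/6}$ for functions with $k\ge3$ bounded derivatives. Shekhovtsov & Yanush (2021) study the error of linearizing a mask flip. Liu et al. (2023) use the trapezoid rule for the same purpose, and we borrow this decomposition. These works address the first derivative. Our upper bound also requires replacing the trapezoid error by a signed measure on a much larger spatial scale.

We use the replacement method of Lindeberg (1922), norms modeled on the ideal metrics of Zolotarev (1997), and standard approximation theory (DeVore & Lorentz, 1993). The last step of the tuning lower bound is the classical hidden-bump argument (Nemirovski & Yudin, 1983). The change of exponent between $k=2$ and $k=3$ has an analogue in Hilbert space. There, bounded uniformly continuous functions can be uniformly approximated by functions with Lipschitz gradient (Lasry & Lions, 1986), but not always by functions with uniformly continuous Hessian (Nemirovskii & Semenov, 1973).

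## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form. We set $\|f\|_{C^s}:=\max_{0\le j\le s}\sup_x\|D^jf(x)\|$. The entrywise product is denoted by $\circ$.

Fix $0<\mu<L$, a radius $R\ge2$, and a compact interval $I\subset(0,1)$ of positive length. For an integer $k\ge2$, let $\mathcal S_k$ be the class of functions $f:\mathbb R^n\to\mathbb R$, in any dimension $n$, such that $\|\nabla f(0)\|\le L$ and $Df,\dots,D^{k-1}f$ are $L$-Lipschitz. Define

$$\theta_2:=1/2,\qquad\theta_k:=2/3\quad(k\ge3).$$

Positive constants $c,C$ may depend on $k,L,\mu,R,I$ and the number $\ell$ of layers. They never depend on the dimension.

### 2.1 Dropout

Each coordinate is either unmasked, so that $m_i=1$, or has an independent mask $m_i\sim\mathrm{Bernoulli}(p_i)$ with $p_i\in I$. With $M=\mathrm{diag}(m_i)$, the dropout objective is

$$\tilde f_p(x):=\mathbb E f(Mx).$$

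The operator $D$ acts on $x$, and finite differences act on the rates:

$$\Delta_v^d\varphi(p):=\sum_{i=0}^d(-1)^{d-i}\binom di\varphi(p+iv).$$

In the theorems, $p$ and $v$ are such that all rates occurring in the difference lie in $I$.

It is convenient to work along a line. Put $\delta:=\frac12\mathrm{dist}(I,\{0,1\})$ and

$$p(t):=p+te,\qquad\|e\|_\infty\le1,\quad0\le t\le\delta.\tag{2}$$

All rates on this line lie in $[\delta,1-\delta]$. We write $\Delta_h$ for a difference in $t$. Let $m_i(t)\sim\mathrm{Bernoulli}(p_i(t))$, and define the standardized masks by

$$\sigma_i(t):=\sqrt{p_i(t)(1-p_i(t))},\qquad\xi_i(t):=\frac{m_i(t)-p_i(t)}{\sigma_i(t)}.$$

## 3 Dropout Rates in Bilevel Problems

Model (1) applies masks at both levels. In practice, validation often replaces the masks by their means. We therefore also study the weight-scaled objective

$$\Psi(\lambda,p):=F\big(P(\lambda,w(\lambda,p))\big),\qquad P:=\mathbb EM,$$

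with the same lower-level solution as in (1).

**Assumption 1.** *$F\in\mathcal S_2$.*

**Assumption 2.** *$G\in\mathcal S_k$ for some $k\ge3$, and $G(\lambda,\cdot)$ is $\mu$-strongly convex for every $\lambda$.*

The case $k=3$ corresponds to Assumptions 2 and 3 of Yu et al. (2024). Our upper bounds use Lipschitz constants that are joint in $(\lambda,w)$ and measured in operator norm, whereas their Hessian conditions are written by entries. In our examples $F$ is also bounded and Lipschitz, so the examples satisfy both sets of assumptions.

As in Proposition 1 of that paper, $\nabla^2_{ww}\tilde G_{p(t)}\succeq\mu\delta\,\mathrm{Id}$. The Jacobian of $w$ in $\lambda$ is $J=-(\nabla^2_{ww}\tilde G_p)^{-1}\nabla^2_{w\lambda}\tilde G_p$, evaluated at $x=(\lambda,w(\lambda,p))$, and

$$\nabla_\lambda\Phi=[\,\mathrm{Id}\ \ J^T\,]\nabla\tilde F_p(x),\qquad\nabla_\lambda\Psi=[\,\mathrm{Id}\ \ J^T\,]P\nabla F(Px).\tag{3}$$

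## 4 Analysis of the Dependence on the Rates

To bound a difference of step $h$, we split a unit vector into the coordinates of magnitude greater than $h$ and the rest. The first group has at most $h^{-2}$ members. The next two lemmas treat the two groups.

**Lemma 1.** *Let $k\ge3$, $\|f\|_{C^k}\le1$, and $x\in\mathbb R^N$ with $\|x\|\le1$. Along (2),*

$$|\partial_t^k\tilde f_{p(t)}(x)|\le CN^{k/6}.$$

**Lemma 2.** *Let $k\ge3$, $\|f\|_{C^k}\le1$, $\|x\|\le1$ and $\|x\|_\infty\le h$. If $[t,t+kh]\subset[0,\delta]$, then*

$$|\Delta_h^k\,\mathbb Ef(x\circ\xi(t))|\le Ch^{2k/3}.$$

Together they give the main estimate.

**Theorem 1.** *Let $k\ge2$, $f\in\mathcal S_k$ and $\|x\|\le R$. For integers $d\ge1$ and $j\ge0$ with $d+j\le k$, and rates in $I$,*

$$\|\Delta_v^dD^j\tilde f_p(x)\|\le C\|v\|_\infty^{\theta_kd}.$$

We next pass to the bilevel problem.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\|\lambda\|\le R$, and the rates lie in $I$. With $h=\|v\|_\infty$, the following bounds hold.*

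*(i) $\|\Delta_v^{k-1}w(\lambda,p)\|\le Ch^{2(k-1)/3}$.*

*(ii) $|\Delta_v^2\Psi(\lambda,p)|\le Ch^{4/3}$ and $\|\Delta_v\nabla_\lambda\Psi(\lambda,p)\|\le Ch^{2/3}$.*

*(iii) $|\Delta_v\Phi(\lambda,p)|\le Ch$ and $\|\Delta_v\nabla_\lambda\Phi(\lambda,p)\|\le Ch^{1/2}$.*

For the lower bounds, observe that $N$ masks determine their common rate to accuracy about $N^{-1/2}$. We need a function that counts the kept coordinates while varying as slowly as possible.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $z\in\mathbb R^N$, put $s_i=\sqrt Nz_i$ and

$$\begin{aligned}k\ge3:&\quad T(z)=N^{-1/2}\sum_i(3s_i^2-2s_i^3),&&Z(z)=N^{-2/3}\sum_is_i^2(1-s_i)^2;\\k=2:&\quad T(z)=N^{-1/2}\sum_i\sin^2(\pi s_i/2),&&Z(z)=N^{-1/2}\sum_i\sin^2(\pi s_i).\end{aligned}$$

For a target rate $a\in I$, define

$$g_a(z):=\psi\big(T(z)-a\sqrt N\big)\,\psi\big(Z(z)\big).\tag{4}$$

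The function $T$ counts kept coordinates. The cutoff in $Z$ removes the region where the derivatives of $T$ are too large.

**Lemma 3.** *Let $r=N^{-\theta_k/2}$. Then $\|D^jg_a(z)\|\le Cr^{-j}$ for all $z$ and $0\le j\le k$. For every $m\in\{0,1\}^N$,*

$$g_a(m/\sqrt N)=\psi\Big(\frac{\sum_im_i-aN}{\sqrt N}\Big),\qquad\nabla g_a(m/\sqrt N)=0.$$

The vanishing gradient allows us to insert $g_a$ into a strongly convex lower level and still compute the solution exactly.

**Theorem 3.** *Consider any one of the following bounds:*

- *Theorem 1, with $k\ge2$ and $d+j=k$;*
- *Theorem 2(i) or (iii), with $k\ge3$;*
- *Theorem 2(ii), with $k=3$.*

*For every sufficiently small $h$, there is an instance of dimension $n=O(h^{-2})$, with one common rate, for which the reverse inequality holds at some point with a constant $c>0$. The same lower bound holds for a difference of any other fixed positive order, with constants depending on that order.*

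**Remark 1.** Take $k=3$ and second differences in Theorem 3. The second derivative in the rate can be as large as $cn^{1/3}$ for $w$ and $\Psi$, and $cn^{1/2}$ for $\Phi$. Hence the dimension-free Lipschitz Jacobian in Yu et al. (2024, Proposition 2) has no counterpart for the rates. This holds for every fixed ratio $L/\mu>1$. Theorem 3 also shows that the order $N^{k/6}$ in Lemma 1 is optimal.

## 5 Complexity of Tuning the Rates

Suppose the masked coordinates form $\ell$ layers, each with one rate, so that $p\in I^\ell$. For $\mathcal L\in\{\Phi,\Psi\}$, let

$$V(p):=\min_{\|\lambda\|\le R}\mathcal L(\lambda,p).$$

A tuning method may adaptively make two kinds of calls.

1. A *training run* at $p$ returns $(\hat V,\hat\lambda,\hat w)$ with $\|\hat\lambda\|\le R$, such that each of $|\hat V-V(p)|$, $\mathcal L(\hat\lambda,p)-V(p)$ and $\|\hat w-w(\hat\lambda,p)\|$ is at most $\epsilon/4$.
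2. A *local query* returns the exact values and all existing derivatives of $F$ and $G$ at any chosen point, masked or not.

The method must output $\hat p$ with $V(\hat p)\le\min V+\epsilon$, with probability at least $1/2$, whichever valid answers it receives.

**Theorem 4.** *Fix $\ell$, and consider all instances, in all dimensions, that satisfy Assumptions 1 and 2 with $k=3$. As $\epsilon\to0$, the optimal worst-case number of calls is*

$$\Theta(\epsilon^{-\ell})\ \text{ for }\mathcal L=\Phi,\qquad\Theta(\epsilon^{-3\ell/4})\ \text{ for }\mathcal L=\Psi.$$

*The lower bounds hold for randomized methods. Training runs on a uniform grid attain the upper bounds.*

The mean and variance of the masks do not explain these exponents.

**Proposition 1.** *Replace the masks by independent variables $m_i\sim\mathcal N(p_i,p_i(1-p_i))$. For $f\in\mathcal S_k$, all derivatives of $\tilde f_{p(t)}(x)$ in $(t,x)$ of order at most $k-1$ are $C$-Lipschitz on $\|x\|\le R$. Under Assumptions 1 and 2 and for $\|\lambda\|\le R$, the functions $w,\Phi,\Psi$ have $C$-Lipschitz first derivatives in $(t,\lambda)$. Consequently, $O(\epsilon^{-\ell/2})$ training runs suffice for either objective.*

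## 6 Conclusion

We have determined the dimension-free smoothness of the dropout bilevel model in its rates, and the resulting cost of tuning them. For $k\ge3$, Bernoulli dropout retains exactly two thirds of the smoothness of the loss in the worst case. The examples are synthetic smooth losses, so particular network architectures may behave better. The results do not cover rates that approach 0 or 1, or the iteration complexity of training at a fixed rate.

## A Auxiliary Results

In the upper bounds we may assume that the losses are $C^\infty$. Mollification preserves the Lipschitz and strong convexity constants, and derivatives of order less than $k$ converge locally uniformly. We may also subtract constants so that the losses vanish at 0. All quantities being differenced are then bounded, so it suffices to treat small steps along (2).

**Marchaud's inequality.** We use the following consequence of DeVore & Lorentz (1993, Chapter 2, Theorem 8.1). Let $1\le d<d'$, $\alpha>0$ and $\alpha\ne d$. Suppose $\varphi$ is continuous on $[0,\delta]$, $|\varphi|\le A$, and $|\Delta_h^{d'}\varphi|\le Ah^\alpha$ wherever the difference is defined. Then

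$$|\Delta_h^d\varphi|\le C(d',\alpha,\delta)\,A\,h^{\min(\alpha,d)}.\tag{5}$$

The same holds for vectors and tensors, by testing against unit vectors.

**Norms of functionals.** A functional is a finite linear combination of point values of a function and its partial derivatives. Define

$$\|\nu\|_s:=\sup\{|\nu(g)|:g\in C^\infty,\ \|g\|_{C^s}\le1\}.$$

This is nonincreasing in $s$. For a signed measure, $\|\nu\|_0$ is its total variation. Functionals on disjoint sets of coordinates satisfy

$$\|\nu\otimes\nu'\|_{s+s'}\le\|\nu\|_s\|\nu'\|_{s'},\tag{6}$$

because $y\mapsto\nu'(g(y,\cdot))$ has $C^s$ norm at most $\|\nu'\|_{s'}\|g\|_{C^{s+s'}}$.

**Measures dual to monomials.** For $0<r\le1$ and $0\le j<k$, let $\pi_{j,r}$ be the signed measure on $\{0,r,\dots,(k-1)r\}$ such that

$$\pi_{j,r}\big((u/r)^i\big)=\mathbf 1_{i=j}\qquad(0\le i<k).$$

It exists because the Vandermonde matrix is invertible, and its weights do not depend on $r$. Thus $\|\pi_{j,r}\|_0\le C$. For $j\ge1$ it has mass zero, so $\|\pi_{j,r}\|_1\le Cr$.

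Apply $\pi_{j,r}$ to the Taylor expansion of a function $H$ along a line through $x$, and polarize. This gives the Landau–Kolmogorov estimate

$$|H|\le Ar^k\ \text{ and }\ \|D^kH\|\le A\ \text{ on }B(x,kr)\quad\Longrightarrow\quad\|D^jH(x)\|\le CAr^{k-j}.\tag{7}$$

**The trapezoid error.** Define

$$\mathcal E_{a,b}(g):=g(b)-g(a)-\frac{b-a}2\big(g'(a)+g'(b)\big).$$

It vanishes on quadratics, and $\|\mathcal E_{a,b}\|_2\le C(b-a)^2$.

**Lemma 4.** *Let $3\le s\le k$, $0<r\le1$ and $|a|,|b|\le\beta\le Cr$. Set*

$$\mathcal Q:=\sum_{j=3}^{s-1}r^{-j}\,\mathcal E_{a,b}(u^j)\,\pi_{j,r},$$

*so that $\mathcal Q=0$ when $s=3$. Then*

$$\|\mathcal Q\|_0\le C\beta^3r^{-3},\qquad\|\mathcal Q\|_1\le C\beta^3r^{-2},\qquad\|\mathcal E_{a,b}-\mathcal Q\|_s\le C\beta^3r^{s-3}.$$

*Proof.* The coefficient of $\pi_{j,r}$ has magnitude at most $C(\beta/r)^j\le C(\beta/r)^3$. This gives the first two bounds.

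By construction, $\mathcal E_{a,b}-\mathcal Q$ vanishes on polynomials of degree less than $s$. We may therefore replace a test function by its Taylor remainder $g_0$ at 0, which satisfies $|g_0(u)|\le|u|^s$ and $|g_0'(u)|\le|u|^{s-1}$. Then $|\mathcal E_{a,b}(g_0)|\le C\beta^s\le C\beta^3r^{s-3}$ and $|\mathcal Q(g_0)|\le C\beta^3r^{-3}r^s$. ∎

## B Proof of Lemma 1

Freeze the unmasked coordinates. For a set $S$ of masked coordinates, let $\rho_S$ be the law of $(m_i(t)x_i)_{i\in S}$. Its derivative in $t$ is

$$\dot\rho_S=\sum_{i\in S}e_i(\delta_{x_i}-\delta_0)\otimes\rho_{S\setminus i},$$

where $\delta_u$ is the point mass at $u$.

**Step 1: one derivative.** The score identity and independence give

$$\|\dot\rho_S\|_0\le\mathbb E\Big|\sum_{i\in S}e_i\xi_i/\sigma_i\Big|\le C|S|^{1/2}.\tag{8}$$

Applying the trapezoid rule in each coordinate gives

$$\dot\rho_S=\mathcal T+\sum_{i\in S}e_i\mathcal E_{0,x_i}\otimes\rho_{S\setminus i},$$

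where

$$\mathcal T(g)=\mathbb E\langle\nabla g(Mx),\zeta\rangle,\qquad\zeta_i=e_ix_i\Big(\frac{m_i}{2p_i}+\frac{1-m_i}{2(1-p_i)}\Big).$$

Since $\|\zeta\|\le C$, we have $\|\mathcal T\|_1\le C$. Since $\sum_ix_i^2\le1$, it follows that

$$\|\dot\rho_S\|_2\le C\quad\text{for every }S.\tag{9}$$

Now suppose $|x_i|\le\beta\le1$ on $S$, so that $\sum_S|x_i|^3\le\beta$. Fix $3\le s\le k$. Apply Lemma 4 to each $\mathcal E_{0,x_i}$ with $r=\beta^{2/3}$, and add the resulting terms $e_i\mathcal Q_i\otimes\rho_{S\setminus i}$ to $\mathcal T$. We obtain $\dot\rho_S=\mathcal A+\mathcal B$ with

$$\|\mathcal A\|_1\le\begin{cases}C,&s=3,\\C\beta^{-1/3},&s\ge4,\end{cases}\qquad\|\mathcal B\|_s\le C\beta^{2s/3-1}.\tag{10}$$

**Step 2: derivatives on disjoint sets.** Sort the coordinates by decreasing magnitude, so that $|x_i|\le i^{-1/2}$. Let $K_s(j)$ be the maximum of $\|\dot\rho_{S_1}\otimes\dots\otimes\dot\rho_{S_s}\|_s$ over disjoint sets $S_1,\dots,S_s\subset\{i:i<4^j\}$. Then $K_s(0)=0$. By (6), (8) and (9), $K_2(j)\le C2^j$. We claim that

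$$K_s(j)\le C2^{js/3}\qquad(3\le s\le k).\tag{11}$$

We use induction on $s$. Take disjoint sets $S_a\subset\{i<4^{j+1}\}$. Split each into $S_a'=S_a\cap\{i<4^j\}$ and $S_a''=S_a\setminus S_a'$. Then

$$\dot\rho_{S_a}=\dot\rho_{S_a'}\otimes\rho_{S_a''}+\rho_{S_a'}\otimes\dot\rho_{S_a''}.$$

In the product of the $\dot\rho_{S_a}$, replace the factors one at a time by the first summand. The final product has norm at most $K_s(j)$.

Each of the $s$ replacement errors has the form $\dot\rho_{S_a''}\otimes\mathcal Z$. Here $\mathcal Z$ is a product of probability measures and $s-1$ factors of the form $\dot\rho_S$, on disjoint subsets of $\{i<4^{j+1}\}$. Hence

$$\|\mathcal Z\|_{s-1}\le K_{s-1}(j+1),\qquad\|\mathcal Z\|_0\le C2^{j(s-1)}.$$

Apply (10) to $S_a''$ with $\beta=2^{-j}$. By (6),

$$\|\dot\rho_{S_a''}\otimes\mathcal Z\|_s\le\|\mathcal A\|_1K_{s-1}(j+1)+C2^{-j(2s/3-1)}2^{j(s-1)}.$$

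The second term equals $C2^{js/3}$. For $s=3$, the first is at most $C2^j$. For $s\ge4$, it is at most $C2^{j/3}2^{j(s-1)/3}$ by induction. Thus $K_s(j+1)\le K_s(j)+C2^{js/3}$, and summing over $j$ proves (11).

**Step 3: decoupling.** Each one-coordinate law is affine in $t$. The $k$th derivative of their product is therefore a sum over ordered $k$-tuples of distinct coordinates. Assign each coordinate independently and uniformly to one of $S_1,\dots,S_k$. A given tuple lies in $S_1\times\dots\times S_k$ with probability $k^{-k}$, so

$$\partial_t^k\tilde f_{p(t)}(x)=k^k\,\mathbb E_{S_1,\dots,S_k}(\dot\rho_{S_1}\otimes\dots\otimes\dot\rho_{S_k})(f).$$

Apply (11) with $s=k$ and $N<4^j\le4N$. ∎

## C Proof of Lemma 2

Let $\nu_i(t)$ be the law of $x_i\xi_i(t)$. Its atoms are

$$a_i=-x_i\sqrt{p_i/(1-p_i)},\qquad b_i=x_i\sqrt{(1-p_i)/p_i},$$

with masses $1-p_i$ and $p_i$. Direct differentiation gives

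$$p_i\frac{db_i}{dp_i}=(1-p_i)\frac{da_i}{dp_i}=-\frac{b_i-a_i}2.$$

Therefore $\dot\nu_i=e_i\mathcal E_{a_i,b_i}$.

Set $r=h^{2/3}$, and let $\mathcal Q_i(t)$ be the measure of Lemma 4 for $\mathcal E_{a_i,b_i}$, with $s=k$ and $\beta=C|x_i|$. Its coefficients have the form $(x_i/r)^jc_j(p_i(t))$ for fixed smooth functions $c_j$ on $(0,1)$. Hence its $t$-derivatives of order less than $k$ also satisfy the first two bounds of Lemma 4.

On an interval $[t_0,t_0+kh]$, define the signed measures

$$\hat\nu_i(t):=\nu_i(t_0)+e_i\int_{t_0}^t\mathcal Q_i(\tau)\,d\tau.$$

Then

$$\|\hat\nu_i\|_0\le1+Ch|x_i|^3r^{-3},\qquad\|\nu_i-\hat\nu_i\|_k\le Ch|x_i|^3r^{k-3}.$$

Since $h\sum_i|x_i|^3\le h^2=r^3$, the product of $\|\hat\nu_i\|_0$ over any set of coordinates is at most a constant.

Let $\varphi=(\bigotimes_i\nu_i)(f)$ and $\hat\varphi=(\bigotimes_i\hat\nu_i)(f)$. Replacing one factor at a time and using (6), we obtain

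$$|\varphi-\hat\varphi|\le Ch\sum_i|x_i|^3r^{k-3}\le Cr^k.$$

Next expand $\hat\varphi^{(k)}$ by the product rule. A term in which the differentiated coordinates form a set $S$ is at most $C\prod_{i\in S}|x_i|^3r^{-2}$. This follows from (6), using $\|\cdot\|_1$ on the coordinates in $S$ and $\|\cdot\|_0$ elsewhere. Each $S$ occurs at most $k^k$ times. Since $hr^{-2}=h^{-1/3}\ge1$,

$$|\hat\varphi^{(k)}|\le C\sum_{d=1}^k(hr^{-2})^d\le Ch^{-k/3}.$$

Consequently $|\Delta_h^k\varphi(t_0)|\le Cr^k+Ch^kh^{-k/3}\le Ch^{2k/3}$. ∎

## D Proof of Theorem 1

We first bound function values for $\|x\|\le R+k$. Masks preserve this ball, so we may multiply $f$ by $\psi(\|x\|^2/(R+k)^2)$. After rescaling and freezing the unmasked coordinates, we may assume $\|f\|_{C^k}\le1$ and $\|x\|\le1$.

Let $k\ge3$ and $S=\{i:|x_i|>h\}$. Define $W(t_1,t_2,t_3):=\mathbb Ef(Y)$, where $Y$ has the independent coordinates

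$$Y_i=\begin{cases}m_i(t_1)x_i,&i\in S,\\\big(p_i(t_2)+\sigma_i(t_2)\xi_i(t_3)\big)x_i,&i\notin S.\end{cases}$$

Then $W(t,t,t)=\tilde f_{p(t)}(x)$. The $k$th difference of $W$ with step $h$ in any one variable is at most $Ch^{2k/3}$:

- For $t_1$, condition on the coordinates outside $S$. Since $|S|\le h^{-2}$, Lemma 1 gives the bound $Ch^kh^{-k/3}$.
- For $t_2$, the derivatives of $Y$ of order at most $k$ have norm at most $C$. The chain rule gives the bound $Ch^k$.
- For $t_3$, condition on the coordinates in $S$. Apply Lemma 2 to a translate of $f$ and the vector $(\sigma_i(t_2)x_i)_{i\notin S}$.

Let $\tau_a$ shift $t_a$ by $h$. We have

$$\tau_1\tau_2\tau_3-1=(\tau_1-1)\tau_2\tau_3+(\tau_2-1)\tau_3+(\tau_3-1).$$

Each term in the $3k$th power of this sum contains $(\tau_a-1)^k$ for some $a$. For the original function, this proves

$$|\Delta_h^{3k}\tilde f_{p(t)}(x)|\le Ch^{2k/3}\qquad(\|x\|\le R+k).$$

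Also $\|D^k\tilde f_p\|\le L$. Estimate (7) with $r=h^{2/3}$ now gives, for $\|x\|\le R$ and $d+j\le k$,

$$\|\Delta_h^{3k}D^j\tilde f_{p(t)}(x)\|\le Ch^{2(k-j)/3}\le Ch^{2d/3}.$$

Since $2d/3<d$, inequality (5) lowers the order of the difference to $d$.

For $k=2$, estimate (9) gives $|\Delta_h\tilde f_{p(t)}(x)|\le Ch$ on $\|x\|\le R+2$. Then (7) with $r=h^{1/2}$ gives $\|\Delta_h\nabla\tilde f_{p(t)}(x)\|\le Ch^{1/2}$. These two bounds imply all cases with $d+j\le2$. ∎

## E Proof of Theorem 2

Fix $\lambda$, and write $w(t)=w(\lambda,p(t))$ and $H(t,w)=\nabla_w\tilde G_{p(t)}(\lambda,w)$. Strong convexity gives $\|w(t)\|\le R':=L(1+R)/(\mu\delta)$. We work on the ball $\|w\|\le R'+1$.

**Part (i).** Put $s=k-1\ge2$. Theorem 1, with a larger radius and the interval $[\delta,1-\delta]$, gives

$$\|\Delta_u^dD_w^jH\|\le Cu^{2d/3}\qquad(d+j\le s).\tag{12}$$

The case $d=0$ follows directly from Assumption 2.

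We smooth $H$ in $t$ by a Steklov mean. Let $U=U_1+\dots+U_s$, with $U_i$ independent and uniform on $[0,1]$. For small $h$ and $0\le t\le sh$, set

$$\hat H(t,w):=\sum_{i=1}^s(-1)^{i+1}\binom si\,\mathbb EH(t+ihU,w).$$

Then $H-\hat H=(-1)^s\mathbb E\Delta_{hU}^sH$, so (12) yields

$$\|H-\hat H\|\le Ch^{2s/3},\qquad\|D_w(H-\hat H)\|\le Ch^{2/3}.\tag{13}$$

Integrating over $U_1,\dots,U_d$ shows that

$$\partial_t^d\,\mathbb EH(t+ihU,w)=(ih)^{-d}\,\mathbb E\Delta_{ih}^dH\big(t+ih(U_{d+1}+\dots+U_s),w\big).$$

Hence

$$\|\partial_t^dD_w^j\hat H\|\le Ch^{-d/3}\qquad(d+j\le s).\tag{14}$$

By (13), for small $h$ the map $\hat H(t,\cdot)$ is the gradient of a function that is $\mu\delta/2$-strongly convex on the ball. Its minimizer $\hat w(t)$ over the ball satisfies

$$\|\hat w(t)-w(t)\|\le\frac2{\mu\delta}\|\hat H(t,w(t))\|\le Ch^{2s/3}.$$

Thus $\hat w(t)$ is interior, solves $\hat H(t,\hat w(t))=0$, and is smooth in $t$.

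Differentiate this equation $d\le s$ times. The result expresses $D_w\hat H\,\hat w^{(d)}$ as a fixed linear combination of terms

$$\partial_t^{d_0}D_w^j\hat H\,[\hat w^{(d_1)},\dots,\hat w^{(d_j)}],\qquad d_0+\dots+d_j=d,\quad1\le d_1,\dots,d_j<d.$$

By (14) and induction on $d$, we get $\|\hat w^{(d)}\|\le Ch^{-d/3}$. Therefore

$$\|\Delta_h^sw(0)\|\le Ch^{2s/3}+Ch^sh^{-s/3}\le Ch^{2s/3}.$$

**Parts (ii) and (iii).** Since $\mathcal S_k\subset\mathcal S_3$, part (i) on the interval $[\delta,1-\delta]$ gives $\|\Delta_h^2w\|\le Ch^{4/3}$ along the whole line. By (5), $\|\Delta_hw\|\le Ch$.

The matrix $P(t)$ is affine in $t$, so the same two bounds hold for $X(t)=P(t)(\lambda,w(t))$. Expanding $F$ at $X(h)$ gives

$$|\Delta_h^2\Psi|\le C\|\Delta_h^2X\|+Ch^2\le Ch^{4/3}.$$

Theorem 1 with $(k,d,j)=(3,1,2)$ and the bound on $\Delta_hw$ show that $\nabla^2\tilde G_{p(t)}(\lambda,w(t))$ changes by at most $Ch^{2/3}$. Its $ww$ block has a bounded inverse, so $\|J\|\le C$ and $\|\Delta_hJ\|\le Ch^{2/3}$. Formula (3) completes (ii).

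Finally, Appendix D gives $|\Delta_h\tilde F|\le Ch$ and $\|\Delta_h\nabla\tilde F\|\le Ch^{1/2}$ at each fixed point of a bounded ball. Combining these with the bounds on $\Delta_hw$ and $\Delta_hJ$, and with (3), proves (iii). ∎

## F Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* At $z=m/\sqrt N$ we have $T=\sum_im_i/\sqrt N$, $Z=0$ and $\nabla T=\nabla Z=0$. This gives the two identities.

For the derivative bounds, the chain and product rules show that it suffices to prove

$$\|D^jT\|,\ \|D^jZ\|\le Cr^{-j}\quad\text{on }\{Z\le2\},\qquad1\le j\le k.\tag{15}$$

Both functions are sums over coordinates. For $j\ge2$ their derivative tensors are diagonal, so the operator norm is the largest absolute diagonal entry.

Let $k\ge3$, so that $r=N^{-1/3}$. Write $q_i=s_i(1-s_i)$ and $q_i'=1-2s_i$. On $\{Z\le2\}$ we have $\|q\|\le\sqrt2N^{1/3}$. Since $(q_i')^2=1-4q_i$, also $|q_i'|\le CN^{1/6}$. The nonzero derivatives are

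$$\partial_iT=6q_i,\qquad\partial_i^2T=6N^{1/2}q_i',\qquad\partial_i^3T=-12N,$$

$$\partial_iZ=2N^{-1/6}q_iq_i',\quad\partial_i^2Z=N^{1/3}(2-12q_i),\quad\partial_i^3Z=-12N^{5/6}q_i',\quad\partial_i^4Z=24N^{4/3}.$$

Each derivative tensor of order $j$ thus has norm at most $CN^{j/3}$, which is (15).

Let $k=2$, so that $r=N^{-1/4}$. On $\{Z\le2\}$,

$$\|\nabla T\|^2+\|\nabla Z\|^2\le C\sum_i\sin^2(\pi s_i)\le CN^{1/2}.$$

The second derivatives are at most $CN^{1/2}$. This again gives (15). ∎

**The hard instances.** We define them for $\ell$ layers, for use in Theorem 4 as well. For $z=(z^1,\dots,z^\ell)\in\mathbb R^{\ell N}$ and $a\in I^\ell$, put

$$g_a(z):=\prod_{b=1}^\ell g_{a_b}(\sqrt\ell\,z^b),\qquad z^*:=(\ell N)^{-1/2}\mathbf 1,\qquad u_a(p):=\mathbb Eg_a(Mz^*),$$

where layer $b$ has rate $p_b$. The derivative bounds of Lemma 3 persist, $\|z^*\|=1$, and $\nabla g_a(Mz^*)=0$ for every mask.

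A binomial count with $N$ trials has variance at most $N/4$. For every $K\ge4$, Chebyshev's inequality therefore gives

$$u_a(a)\ge(3/4)^\ell,\qquad0\le u_a(p)\le K^{-2}\ \text{ if }\|p-a\|_\infty\ge K/\sqrt N.\tag{16}$$

Let $\lambda$ and $y$ be unmasked scalars, and let $w=(y,z)$. Put $\chi(u)=u\psi(u)$, $\gamma=(L+\mu)/2$ and

$$G_0(\lambda,w)=\frac\gamma2\big(y^2+\|z-z^*\|^2\big).$$

For a small constant $\eta\in(0,1]$, define two families.

- **Family A** uses (4) with $k\ge3$ and $r=N^{-1/3}$:
$$G=G_0-\gamma\eta\,r^k\cos(\lambda/r)\,\chi(y/r)\,g_a(z),\qquad F=-\eta\chi(y).$$
- **Family B** uses the trigonometric version of (4), with $r=N^{-1/4}$:
$$G=G_0,\qquad F=-\eta^2r^2\cos(\lambda/r)\,g_a(z).$$

By Lemma 3, the derivatives of $G-G_0$ of order at most $k$ are bounded by $C\eta$, and $\|F\|_{C^2}\le C\eta$. Choose $\eta$ so that $C\eta\le(L-\mu)/2$. Then Assumptions 1 and 2 hold in both families.

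In Family A, the lower-level solution is

$$w(\lambda,p)=(y^*,z^*),\qquad y^*=\eta r^{k-1}\cos(\lambda/r)\,u_a(p).\tag{17}$$

To verify this, note that the $z$-gradient of the masked quadratic is $\gamma M(Mz-z^*)=\gamma M(z-z^*)$. It vanishes at $z^*$, and so does the $z$-gradient of the masked perturbation. Since $|y^*|\le r$, we have $\chi'(y^*/r)=1$, so the expected $y$-derivative vanishes too. Strong convexity proves (17).

In Family B the solution is $(0,z^*)$. Hence $\Psi$ in Family A with $k=3$, and $\Phi$ in Family B, are both equal to

$$-\eta^2r^2\cos(\lambda/r)\,u_a(p),\tag{18}$$

each with its own $r$.

*Proof of Theorem 3.* Let $d\ge1$ be the order of the difference. Take $\ell=1$, $a=\min I$, $K=2^{d+2}$ and $N=\lceil K^2/h^2\rceil$. By (16),

$$|\Delta_h^du_a(a)|\ge3/4-2^dK^{-2}\ge1/2.$$

Moreover, $r$ is of order $h^{2/3}$ in the polynomial construction and of order $h^{1/2}$ in the trigonometric one.

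For Theorem 1, take $f=\eta r^k\cos(\lambda/r)g_a(z)\in\mathcal S_k$. Then

$$\partial_\lambda^j\tilde f_p(\lambda,z^*)=\eta r^{k-j}\cos^{(j)}(\lambda/r)\,u_a(p).$$

Take $\lambda=0$ for even $j$ and $\lambda=\pi r/2$ for odd $j$. The point $(\lambda,z^*)$ has norm at most $2\le R$, and the difference has magnitude at least $cr^{k-j}\ge ch^{\theta_k(k-j)}$.

For Theorem 2(i), use (17) at $\lambda=0$. For (ii) and (iii), use (18) in Families A and B, respectively. At $\lambda=0$, the difference of the objective has magnitude at least $cr^2$. At $\lambda=\pi r/2$, that of the hypergradient has magnitude at least $cr$. ∎

## G Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Put $\alpha=1$ for $\Phi$ and $\alpha=4/3$ for $\Psi$.

**Upper bound.** By Theorem 2, second differences of $\mathcal L$ with step at most $h$ in one rate are bounded by $Ch^\alpha$. Let $\varphi$ be the restriction of $\mathcal L$ to an interval of length at most $h$ in one rate, with all other variables fixed. Let $t^*$ minimize $\varphi$, and let $t_0$ be the nearer endpoint. The point $2t^*-t_0$ lies in the interval, so

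$$\varphi(t_0)-\varphi(t^*)\le\varphi(t_0)-2\varphi(t^*)+\varphi(2t^*-t_0)\le Ch^\alpha.$$

Take a grid of mesh at most $h$ that includes the endpoints of $I$. Start from a joint minimizer $(\lambda^*,p^*)$, and move the rates to the grid one at a time using this inequality. Some grid point then has $V\le\min V+Ch^\alpha$.

Choose $h=c\epsilon^{1/\alpha}$ so that this error is at most $\epsilon/2$. Make a run at every grid point and return the one with the smallest $\hat V$. This loses at most another $\epsilon/2$ and uses $O(\epsilon^{-\ell/\alpha})$ runs.

**Lower bound.** Use Family B for $\Phi$, and Family A with $k=3$ for $\Psi$. By (18),

$$V(p)=-A\,u_a(p),\qquad A:=\eta^2r^2=\eta^2N^{-\alpha/2},$$

and $\lambda=0$ is optimal. Let $N$ be the largest integer with $(3/4)^\ell A\ge2\epsilon$. For small $\epsilon$,

$$\sqrt N\ge c\epsilon^{-1/\alpha},\qquad A\le C\epsilon,\qquad\min V\le-2\epsilon.$$

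Choose a constant $K\ge4$ with $A/(\eta K^2)\le\epsilon/4$. Call $p$ *far from* $a$ if $\|p-a\|_\infty\ge K/\sqrt N$. By (16) and (17), the default answer

$$\hat V=0,\qquad\hat\lambda=0,\qquad\hat w=(0,z^*)$$

is valid at every far $p$. Let the oracle return it there. A far $p$ has $V(p)\ge-\epsilon/4$, so it is not an acceptable output.

Choose a set $\Gamma\subset I^\ell$ of at least $cN^{\ell/2}$ points that are $2K/\sqrt N$-separated in $\|\cdot\|_\infty$. Every $p$ is far from all but at most one $a\in\Gamma$. The support of $g_a$ lies in the closed set

$$\{z:|T(\sqrt\ell\,z^b)-a_b\sqrt N|\le2\text{ for all }b\},$$

and these sets are disjoint for distinct $a\in\Gamma$. Thus, for all but at most one $a$, a local query has the same answer as in the base instance obtained by replacing $g_a$ with 0.

Fix the random choices of a method that makes at most $Q$ calls. Run it on the base instance with default answers. The calls and the output together single out at most $Q+1$ members of $\Gamma$. For every other $a$, the method receives the same answers on instance $a$, returns the same output, and fails.

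Averaging over the random choices and a uniform $a\in\Gamma$ bounds the success probability by $(Q+1)/|\Gamma|$. Hence $Q\ge|\Gamma|/2-1\ge c\epsilon^{-\ell/\alpha}$. ∎

*Proof of Proposition 1.* Write $m_i(t)=p_i(t)+\sigma_i(t)\zeta_i$, with standard Gaussian variables $\zeta_i$ that do not depend on $t$. The vector $Y=M(t)x$ is linear in $x$. Consider $Y$ and its derivatives of order at most $k$, in $t$ and in a unit direction $u$. Their entries are bounded by $C(1+|\zeta_i|)|x_i|$ or $C(1+|\zeta_i|)|u_i|$. By Jensen's inequality, their norms have moments of every fixed order bounded independently of the dimension.

Also $\|\nabla f(Y)\|\le L(1+\|Y\|)$ and $\|D^jf\|\le L$ for $2\le j\le k$. The chain rule and Hölder's inequality therefore bound all derivatives of $\mathbb Ef(Y)$ in $(t,x)$ of orders 1 through $k$.

Since $\mathbb Em_i^2=p_i$, the lower level is still $\mu\delta$-strongly convex, and its solution is bounded for $\|\lambda\|\le R$. Differentiating its optimality condition twice bounds the first and second derivatives of $w$ in $(t,\lambda)$. The chain rule does the same for $\Phi$ and $\Psi$. The grid argument above then applies with $\alpha=2$. ∎
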